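# Optimistic Planning with Learned Values of Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic planning can be guided by a learned approximation of the optimal value function. For approximation error $\varepsilon$ and discount factor $\gamma$, Buşoniu, Daniels and Babuška bound the regret at search depth $D$ by $\varepsilon+\gamma^D/(1-\gamma)$, which does not vanish as computation grows. We give an algorithm that is not told $\varepsilon$ and has regret at most $2\varepsilon\gamma^D$, except with exponentially small probability. Its budget exceeds the bound for planning with known error by a factor that is nearly logarithmic in $1/\varepsilon$ and independent of $D$. The guarantee extends to stochastic Markov decision processes. For deterministic systems, we determine up to universal constants which budget overheads any planner can attain. The answer is an integral test, and our algorithm matches it.

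*Keywords:* Markov decision processes, optimistic planning, learned heuristics, parameter-free search, lower bounds.

## 1. Introduction

Online planning controls a Markov decision process (MDP) by simulating possible futures of the current state before committing to an action. Optimistic planning (OP) spends these simulations on the solutions with the largest upper bounds. Regret bounds are available for deterministic systems, where the method is called OPD [1], and for stochastic systems with finitely many successors, where it is called OPMDP [2].

Our starting point is the work of Buşoniu, Daniels and Babuška [3], who replace the uninformed leaf bounds of OP by a function $\hat V$ learned during earlier control steps. Their main theorem bounds the regret by $\varepsilon+\gamma^D/(1-\gamma)$, where $\varepsilon$ is the unknown error of $\hat V$ and $D$ is the depth reached. Further search does not reduce the first term. If $\varepsilon$ were known, adding it to $\hat V$ would restore optimism and remove that term. However, a bonus that is too small leaves an error floor, and one that is too large wastes what was learned.

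We propose *randomized optimistic planning* (ROP), which draws a fresh bonus for each expansion and makes its final choice by a median rule. We prove three results.

1. In deterministic systems with $K$ actions, the regret is at most $2\varepsilon\gamma^D$ (Theorem 1). Relative to the bound for known $\varepsilon$, the budget is larger by a factor of order $\frac{K}{\ln(1/\gamma)}\ln\frac1\varepsilon\,(\ln\ln\frac1\varepsilon)^2$ as $\varepsilon\to0$.
2. The corresponding bound, again proportional to $\varepsilon$ and without a floor, holds for stochastic MDPs (Theorem 2).
3. An integral test characterizes the attainable overheads in deterministic systems, including their dependence on $K$ and $\gamma$ (Theorem 3). In particular, no planner has overhead $O(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon)$.

It is classical that exhaustive lookahead multiplies the error of a terminal value by $\gamma^D$ [4], but this takes of order $K^{D-1}$ expansions on every problem. Selective search with approximate values has been analyzed for A* [5] and recently for minimax trees [6], where an upper bound on the bias is supplied to the algorithm. Unknown scales are handled in optimization by DIRECT [7], SOO [8] and SequOOL [9]. The closest result is the application of SequOOL to planning [10, Theorem 1], which obtains the rates of OPD with an effective budget of order $n/\log n$ out of $n$ expansions. It also adapts to an unknown decay rate, but it requires deterministic transitions and uses no learned function, so its bound scales with the values themselves. Our bound scales with the error, loses no factor $\log n$, covers stochastic transitions, and comes with a lower bound on the cost of adaptation.

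Several ingredients have precedents. Redrawing a search parameter at random was studied empirically for weighted A* [11], and random confidence widths were analyzed for bandits [12]. Sampling successors by their share of the uncertainty follows bounded real-time dynamic programming [13], and our analysis of that step resembles Pitt's argument for vertex cover [14]. The integral test is a Kraft-type inequality, as in unbounded search [15]. To our knowledge, the selection rule and the three theorems are new.

Section 2 recalls the setting and the guarantee of [3]. Section 3 presents and analyzes ROP, first for deterministic and then for stochastic systems. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Background

### 2.1. Problem Setting

We use the model of [3]. There are $K\ge2$ actions, each leading to at most $M$ next states with probabilities given by the model. Rewards lie in $[0,1]$ and are discounted by $\gamma\in(0,1)$. The optimal value functions $V^*$ and $Q^*$ are therefore at most $V_{\max}=1/(1-\gamma)$. A planner started at $x_0$ returns an action $u_0$ and incurs the regret
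$$\mathcal R(x_0)=v^*-Q^*(x_0,u_0),\qquad v^*=V^*(x_0).$$

The planner may evaluate a function $\hat V$ with values in $[0,V_{\max}]$, which is fixed during the planning call. We describe its accuracy by two numbers, neither of which is known to the planner.

**Assumption 1.** *The numbers $\varepsilon_+,\varepsilon_-\in[0,V_{\max}]$ satisfy $\hat V\le V^*+\varepsilon_+$ at all states reachable from $x_0$, and $\hat V\ge V^*-\varepsilon_-$ at all states reachable under one fixed optimal policy $\pi^*$. Their sum $\sigma=\varepsilon_++\varepsilon_-$ is positive.*

Such numbers always exist. A uniform error $\varepsilon$ allows $\sigma=2\varepsilon$, but $\sigma$ may be much smaller, since underestimates away from $\pi^*$ are not counted.

### 2.2. Optimistic Planning with Learned Values

In a deterministic system, the nodes $z$ of the planning tree are finite action sequences. Expanding a leaf generates its $K$ children, and the budget $n$ counts expansions. A node has depth $d(z)$, state $x(z)$ and accumulated discounted reward $L(z)$. Define its *weight*, *score*, *value* and *gap* by
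$$w(z)=\gamma^{d(z)},\qquad \hat B(z)=L(z)+w(z)\hat V(x(z)),$$
$$v(z)=L(z)+w(z)V^*(x(z)),\qquad g(z)=v^*-v(z).$$
Gaps are nonnegative and do not decrease along a path. If $z$ is not the root, its first action has regret at most $g(z)$.

Every finite planning tree has a leaf $z^*$ on the path of $\pi^*$. Assumption 1 will be used only through
$$\hat B(z)\le v(z)+\varepsilon_+w(z)\ \text{ for all } z,\qquad \hat B(z^*)+\varepsilon_-w(z^*)\ge v^*. \tag{1}$$

The algorithm OPD$^+$ of [3] expands a leaf of largest score, and finally returns the first action of a leaf of largest $L$. For uniform error $\varepsilon$, Lemma 1 and Theorem 1 of [3] state that each expanded node $z$ satisfies
$$g(z)\le\varepsilon(1+\gamma^{d(z)}),\qquad \mathcal R(x_0)\le\varepsilon+\gamma^{d(z)}\hat V(x(z))\le\varepsilon+\frac{\gamma^{d(z)}}{1-\gamma}. \tag{2}$$

The floor is a property of that algorithm. Let two root actions with zero reward lead to absorbing states of constant reward, with values $V_{\max}/2$ and $(V_{\max}+\varepsilon)/2$. Let $\hat V$ be exact except at the second state, where it is too low by $\varepsilon$. Then OPD$^+$ never expands the second state, and its regret is $\gamma\varepsilon/2$ for every $n\ge2$.

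## 3. Randomized Optimistic Planning

### 3.1. Algorithm for the Deterministic Case

For $\lambda\ge0$, the *$\lambda$-optimistic* leaf is the one maximizing $\hat B+\lambda w$. Ties go to the smaller weight and are then broken in a fixed order. The $0$-optimistic leaf is called *greedy*.

**Algorithm 1** Randomized optimistic planning (ROP)

> **Input:** model, $\gamma$, state $x_0$, function $\hat V$, budget $n\ge3$, distribution $\mu$ on $[0,\infty)$
>
> 1. Start with the tree consisting of the root.
> 2. For $i=1,\dots,n$:
>    - record the greedy leaf $y_i$;
>    - draw $\lambda_i\sim\mu$ independently of the past;
>    - expand the $\lambda_i$-optimistic leaf $z_i$.
> 3. Keep the $\lceil n/2\rceil$ records with the largest scores, counting repetitions.
> 4. Let $y$ be a kept record of smallest weight.
>
> **Output:** the first action of $y$, and the value estimate $\hat B(y)$

The final choice combines two criteria because each can fail alone. The highest score may be a shallow overestimate, and the deepest record may come from a period when the optimal path was underestimated.

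Our default $\mu$ has no tuning parameter. With $\Lambda=2V_{\max}/\gamma$ and $t(\lambda)=3+\ln(\Lambda/\lambda)$, it is given by
$$\mu([0,\lambda])=\frac12+\frac{\ln3}{2\ln t(\lambda)},\qquad 0<\lambda\le\Lambda. \tag{3}$$
It has mass $1/2$ at zero and density $\ln3/(2\lambda t\ln^2t)$ on $(0,\Lambda]$. The density is decreasing, because $1/t+2/(t\ln t)<1$ for $t\ge3$. Since $\varepsilon_-\le\sigma\le\gamma\Lambda$, for every $\theta\in(0,1]$ we obtain
$$\mu\big([\varepsilon_-,\varepsilon_-+(\gamma^{-\theta}-1)\sigma]\big)\ge\mu\big([\sigma,\gamma^{-\theta}\sigma]\big)\ge\frac{\theta}{G(\sigma)},\qquad G(\sigma)=\frac{2t(\sigma)\ln^2t(\sigma)}{\ln(1/\gamma)}. \tag{4}$$

### 3.2. Analysis in the Deterministic Case

For $\eta\in(0,1)$, call a node *$(\sigma,\eta)$-ambiguous* if
$$w(z)>\eta\quad\text{and}\quad g(z)\le\sigma w(z), \tag{5}$$
and let $N(\sigma,\eta)$ be the number of such nodes. The root is one of them. For $\eta=\gamma^D$, this is the count that governs OPD [1], with $V_{\max}$ replaced by $\sigma$.

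The first lemma relates the greedy leaf to every sufficiently large bonus.

**Lemma 1.** *On any finite planning tree, let $y$ be the greedy leaf and $z$ the $\lambda$-optimistic leaf, where $\lambda\ge\varepsilon_-$. Then*
$$\text{(i) } g(z)\le(\lambda+\varepsilon_+)w(z),\qquad \text{(ii) } w(y)\le w(z),\qquad \text{(iii) } \hat B(y)\ge v^*-\varepsilon_-w(z).$$

*Proof:* By (1) and the choice of $z$,
$$v^*\le\hat B(z^*)+\lambda w(z^*)\le\hat B(z)+\lambda w(z)\le v(z)+(\lambda+\varepsilon_+)w(z),$$
which is (i). If $\lambda=0$ then $y=z$. Otherwise (ii) follows from $\lambda[w(z)-w(y)]\ge\hat B(y)-\hat B(z)\ge0$.

For (iii), if $w(z^*)\le w(z)$ then $\hat B(y)\ge\hat B(z^*)\ge v^*-\varepsilon_-w(z)$. If instead $w(z^*)>w(z)$, then
$$\hat B(y)\ge\hat B(z)\ge\hat B(z^*)+\lambda[w(z^*)-w(z)]\ge\hat B(z^*)+\varepsilon_-[w(z^*)-w(z)]\ge v^*-\varepsilon_-w(z).$$
■

By (i), a planner that knows the error and always uses $\lambda=\varepsilon_-$ selects a leaf with $w\le\eta$ and $g\le\sigma\eta$ within $N(\sigma,\eta)+1$ iterations. This is our benchmark. To compare ROP with it, we need a counting lemma.

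**Lemma 2.** *Suppose that each iteration is either marked or unmarked, and that this is determined before its random draws. Let $\mathcal S$ be a fixed finite set of nodes. Suppose that, conditionally on the past, each marked iteration expands a node of $\mathcal S$ with probability at least $p$. If $pn\ge4|\mathcal S|$, then with probability at least $1-e^{-pn/16}$ fewer than $n/2$ iterations are marked.*

*Proof:* Let $I_i$ indicate that iteration $i$ is marked, and $J_i$ that it is marked and expands a node of $\mathcal S$. With $c=1-1/e$,
$$\mathrm E[e^{-J_i}\mid\text{past}]\le1-cpI_i\le e^{-cpI_i}.$$
Hence $\mathrm E\exp(cp\sum_iI_i-\sum_iJ_i)\le1$. No node is expanded twice, so $\sum_iJ_i\le|\mathcal S|$. Markov's inequality gives
$$\Pr\Big(\sum_iI_i\ge n/2\Big)\le e^{|\mathcal S|-cpn/2}\le e^{-pn/16},$$
because $c/2-1/4>1/16$. ■

**Theorem 1.** *Consider a deterministic system, and let $p=\mu([\varepsilon_-,\varepsilon_-+(\gamma^{-1}-1)\sigma])$. For any $\eta\in(0,1)$ with $pn\ge6KN(\sigma,\eta)$, ROP satisfies*
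$$\mathcal R(x_0)\le\sigma\eta,\qquad-\varepsilon_-\eta\le\hat B(y)-v^*\le\varepsilon_+\eta \tag{6}$$
*with probability at least $1-e^{-pn/16}$. In every run, $\mathcal R(x_0)\le\sigma$.*

*For the distribution (3), $p\ge1/G(\sigma)$. In particular, under uniform error $\varepsilon$ and for $D\geq1$, a budget $n\ge6KG(2\varepsilon)N(2\varepsilon,\gamma^D)$ gives, with that probability,*
$$\mathcal R(x_0)\le2\varepsilon\gamma^D.$$

*Proof:* Call a record *good* if $w(y_i)\le\eta$ and $\hat B(y_i)\ge v^*-\varepsilon_-\eta$. A good record is not the root. By (1), it satisfies $g(y_i)\le\sigma\eta$ and $\hat B(y_i)\le v^*+\varepsilon_+\eta$. So (6) holds whenever $y$ is good.

Mark the iterations whose record is not good. Suppose that $i$ is marked and that $\lambda_i$ lies in the interval defining $p$. Then $w(z_i)>\eta$, since otherwise Lemma 1(ii) and (iii) would make $y_i$ good. Also $\lambda_i+\varepsilon_+\le\sigma/\gamma$, so Lemma 1(i) shows that $z_i$ is $(\sigma/\gamma,\eta)$-ambiguous.

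Let $\mathcal S$ be the set of $(\sigma/\gamma,\eta)$-ambiguous nodes. If $z\in\mathcal S$ has a parent $z'$, then $w(z')>\eta$ and $g(z')\le g(z)\le\sigma w(z')$. Therefore
$$|\mathcal S|=N(\sigma/\gamma,\eta)\le1+KN(\sigma,\eta)\le\tfrac32KN(\sigma,\eta). \tag{7}$$
By Lemma 2, with the stated probability fewer than $n/2$ records fail to be good.

On that event some kept record is good, so $w(y)\le\eta$. If $\hat B(y)<v^*-\varepsilon_-\eta$, then $y$ and all $\lfloor n/2\rfloor$ discarded records would fail to be good, and these are more than $n/2$. Thus $y$ is good.

Finally, at least two records are kept and only the first record is the root, so $y$ is never the root. As $y$ was greedy on some tree, (1) gives $g(y)\le\varepsilon_-+\varepsilon_+w(y)\le\sigma$ in every run. The bound on $p$ is (4) with $\theta=1$. ■

**Corollary 1.** *Suppose that at most $C\kappa^d$ nodes of each depth $d$ satisfy $g\le\sigma\gamma^d$. Use the distribution (3), and put $\tilde n=n/(6KG(\sigma))$. Then*
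$$\mathrm E\,\mathcal R(x_0)\le\sigma e^{-3\tilde n/4}+\begin{cases}\sigma\gamma^{\lfloor\tilde n/C\rfloor}&\text{if }\kappa=1,\\[4pt]\dfrac\sigma\gamma\left(\dfrac{C}{(\kappa-1)\tilde n}\right)^{\ln(1/\gamma)/\ln\kappa}&\text{if }\kappa>1.\end{cases}$$

*Proof:* Take $D=\lfloor\tilde n/C\rfloor$ in the first case and $D=\lfloor\log_\kappa((\kappa-1)\tilde n/C)\rfloor$ in the second. If $D\ge1$, then $N(\sigma,\gamma^D)\le\tilde n$ and $pn\ge6K\tilde n\ge12\tilde n$, so Theorem 1 applies. On its failure event, and also when $D\le0$, use $\mathcal R(x_0)\le\sigma$. ■

*Remarks:* (a) When $\sigma\le V_{\max}$, the constants $C,\kappa$ of OPD are valid in Corollary 1. For $\kappa>1$, ROP then has the convergence rate of OPD, with a coefficient that tends to zero with the error.

(b) ROP also retains the budget guarantee of [3] up to a constant factor. Let $N^+$ count the nodes of depth less than $D$ that satisfy the first inequality in (2), so that $N^+\ge N(2\varepsilon,\gamma^D)$. The analysis of [3] guarantees depth $D$ once $n>N^+$. In ROP with (3), mark the iterations with $d(y_i)<D$. Each has $y_i$ among those $N^+$ nodes and expands it with probability at least $1/2$. If $n\ge8N^+$, Lemma 2 gives $d(y)\ge D$, and hence regret at most $\varepsilon(1+\gamma^D)$, with probability at least $1-e^{-n/32}$.

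(c) In [3], accuracy is assumed only on the tree actually built. To cover this, mark an iteration only if the error bounds also hold on the current tree. The same proof then bounds the probability that they hold on the final tree while (6) fails.

(d) For the regret bound, randomness can be removed at the cost of another factor of order $K$. Keep one counter per root action. After expanding the root, increment at each iteration the counter of the first action of $y_i$. If it now equals $k$, let $\lambda_i$ be the quantile of $\mu$ at the $k$th binary van der Corput point. Return the action with the largest counter, as in most-played recommendations [16].

To verify this variant, note that the quantile levels giving a bonus in the required interval contain a dyadic interval of length $2^{-s}\ge p/4$. That interval is visited once in every $2^s$ consecutive points. If an action has regret above $\sigma\eta$, all its iterations are marked, so its counter stays below $4(|\mathcal S|+1)/p\le8KN(\sigma,\eta)/p$. The counters sum to $n-1$. Hence $\mathcal R(x_0)\le\sigma\eta$ whenever $p(n-1)\ge8K^2N(\sigma,\eta)$. □

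### 3.3. Stochastic Case

An expansion now generates up to $KM$ children. Let $P(z)$ be the product of the transition probabilities on the path to $z$, and put $w(z)=P(z)\gamma^{d(z)}$.

A *tree policy* $h$ is a finite subtree containing the root, in which each inner node has exactly the children of one action. It is a *policy of* a planning tree $\mathcal T$ if all its leaves $\mathcal L(h)$ are leaves of $\mathcal T$. Define
$$w(h)=\sum_{z\in\mathcal L(h)}w(z),\qquad\hat B(h)=\sum_{z\in\mathcal L(h)}\big[P(z)L(z)+w(z)\hat V(x(z))\big].$$
Define $v(h)$ in the same way with $V^*$ in place of $\hat V$, and let $g(h)=v^*-v(h)$. Extending a policy cannot decrease its gap, and extending it by optimal actions leaves the gap unchanged. The first action of $h$ has regret at most $g(h)$.

ROP is modified in two places. First, the greedy and optimistic choices range over the policies of the current tree, and each is found by one backward pass. Second, once the $\lambda_i$-optimistic policy $h_i$ is found, a leaf $z\in\mathcal L(h_i)$ is drawn with probability $w(z)/w(h_i)$ and expanded.

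Summing over leaves proves (1) for policies, with $z^*$ replaced by the policy of the tree that follows $\pi^*$. Lemma 1 used only (1) and the two maximizations, so it holds for policies too.

Define ambiguous policies by (5). A planning tree is *$(\sigma,\eta)$-resolved* if none of its policies is $(\sigma,\eta)$-ambiguous. Let $N(\sigma,\eta)$ be the least number of expansions in such a tree. It is finite, because a sufficiently deep complete tree is resolved. In deterministic systems it agrees with the earlier definition.

**Lemma 3.** *Let $\mathcal T^\circ$ be $(\sigma,\eta)$-resolved, and let $h$ be a $(\sigma/\sqrt\gamma,\eta)$-ambiguous tree policy. The leaves of $h$ that are nodes of $\mathcal T^\circ$ have total weight at least $(1-\sqrt\gamma)w(h)$.*

*Proof:* Extend $h$ indefinitely by optimal actions, and let $h^\circ$ be the part of this extension inside $\mathcal T^\circ$. Then $h^\circ$ is a policy of $\mathcal T^\circ$, and $g(h^\circ)\le g(h\cup h^\circ)=g(h)$. Since $h^\circ$ is not ambiguous, either $w(h^\circ)\le\eta<w(h)$, or
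$$\sigma w(h^\circ)<g(h^\circ)\le\sigma w(h)/\sqrt\gamma.$$
In both cases $w(h^\circ)\le w(h)/\sqrt\gamma$.

Each leaf of $h$ outside $\mathcal T^\circ$ lies strictly below some leaf $z$ of $h^\circ$. The leaves of $h$ strictly below a given $z$ have total probability at most $P(z)$, and so total weight at most $\gamma w(z)$. Thus the leaves outside $\mathcal T^\circ$ weigh at most $\gamma w(h^\circ)\le\sqrt\gamma\,w(h)$. ■

**Theorem 2.** *Consider a stochastic MDP, and let $p'=(1-\sqrt\gamma)\,\mu([\varepsilon_-,\varepsilon_-+(\gamma^{-1/2}-1)\sigma])$. If $p'n\ge6KMN(\sigma,\eta)$, then ROP satisfies (6) with probability at least $1-e^{-p'n/16}$. In every run, $\mathcal R(x_0)\le\sigma$. For the distribution (3), $p'\ge(1-\gamma)/(4G(\sigma))$.*

*Proof:* Let $\mathcal S$ be the node set of a resolved tree with $N(\sigma,\eta)$ expansions, so that $|\mathcal S|\le1+KMN(\sigma,\eta)\le\frac32KMN(\sigma,\eta)$. Define good records and marked iterations as in Theorem 1.

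If $i$ is marked and $\lambda_i$ lies in the stated interval, Lemma 1 shows that $h_i$ is $(\sigma/\sqrt\gamma,\eta)$-ambiguous. By Lemma 3, a marked iteration therefore expands a node of $\mathcal S$ with conditional probability at least $p'$. Lemma 2 applies, and the arguments of Theorem 1 about the selected record are unchanged. The last claim follows from (4) with $\theta=1/2$ and from $1-\sqrt\gamma\ge(1-\gamma)/2$. ■

*Remarks:* Theorem 2 of [3] gives regret $\varepsilon+\alpha_{\min}$, where $\alpha_{\min}$ is the smallest impact of an expanded node. The impact $\alpha(z)$ is the supremum of $V_{\max}w(h)$ over the policies in which $z$ is a heaviest leaf.

To compare the results, grow a tree by repeatedly expanding a heaviest leaf of one of its ambiguous policies, until it is resolved. Each expanded node has $\alpha(z)>\eta V_{\max}$ and belongs to a policy with $g(h)\le\sigma(1-\gamma)\alpha(z)$. Hence $N(\sigma,\eta)$ is at most the number of such nodes. For $\sigma=2\varepsilon$, they are all among the nodes allowed by Lemma 2 of [3]. Apart from the stated overhead, our node count is thus no larger, while the regret falls from $\varepsilon+\eta V_{\max}$ to $2\varepsilon\eta$. □

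## 4. The Cost of Unknown Accuracy

We return to deterministic systems and allow arbitrary randomized planners. A planner is given $n$, $\gamma$, $\hat V$ and the entire transition function. It may query the $K$ outgoing rewards of at most $n$ states, chosen adaptively and anywhere in the state space.

Let $\Gamma:(0,\infty)\to(0,\infty)$ be measurable. A planner *has overhead* $\Gamma$ if, whenever Assumption 1 holds, $\eta\in(0,1)$ and $n\ge\Gamma(\sigma)N(\sigma,\eta)$, its regret is at most $\sigma\eta$ with probability at least $3/4$. Define
$$I(\Gamma)=\frac K{\ln(1/\gamma)}\int_0^{V_{\max}/2}\frac{d\sigma}{\sigma\,\Gamma(\sigma)}.$$

**Theorem 3.** *(a) If some planner has overhead $\Gamma$, then $I(\Gamma)\le84$.*

*(b) Let $\gamma\ge1/2$, let $\Gamma(\sigma)$ be nonincreasing, and let $\sigma\Gamma(\sigma)$ be nondecreasing. If $I(\Gamma)\le1/96$, then ROP with a suitable $\mu$ has overhead $\Gamma$.*

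*Proof of (a):* Put $q=\gamma^{1/K}$. Fix $\sigma_1\in(0,V_{\max}/2]$ and an integer $J\geq1$. For $j\le J$, let $\sigma_j=\sigma_1q^{j-1}$ and $a_j=1/\Gamma(\sigma_j)$. We will prove
$$\sum_{j=1}^Ja_j\le84. \tag{8}$$
Letting $J\to\infty$ and integrating against $d\sigma_1/\sigma_1$ over $(qV_{\max}/2,V_{\max}/2]$ then gives (a). The idea is to build one problem in which each error level forces the planner to inspect a separate set of states.

*Parameters.* Fix an integer $r$ with $\gamma^r<1-q$. Let $n$ tend to infinity with everything introduced so far held fixed. Put $b_j=\lceil na_j/21\rceil$, and let $m$ be the least positive integer with $K^m\ge\max_jb_j$. Then $m\to\infty$ and $m=O(\log n)$. Set
$$d_j=j(m+r+1),\qquad D_j=d_j+m+1,\qquad\eta_j=\gamma^{D_j+r}=\gamma^{d_{j+1}}.$$

*The base problem.* States are finite sequences of the actions $1,\dots,K$. If a compact state space is required, embed them in $[0,1]$ and make the remaining points absorbing. The following nodes are *live*:

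- The root and two *spines*, obtained by taking action 1 or 2 at the root and then repeating action 1.
- A *bush* of index $j$ on each spine, for each $j\le J$. Its top is the child, under action 2, of the spine node at depth $d_j$. Its *sites* are the lexicographically first $b_j$ descendants of the top at depth $D_j$. The bush consists of the paths from the top to these sites.
- A *tail* below each site, obtained by repeating action 1.

Entering the top of a bush of index $j$ pays $\frac12-q\sigma_j\gamma^{m+1}$, which is nonnegative for large $n$. Entering any other live node pays $\frac12$, and all other transitions pay zero. The optimal value is $V_{\max}/2$ at live nodes and zero elsewhere. Take $\hat V$ to be this function.

*The perturbed problems.* For a site $s$ of index $j$, form the problem $\mathcal P_s$ by adding $(1-\gamma)\sigma_j\le\frac12$ to the reward for entering each node of its tail. Keep the same $\hat V$. Every optimal value increases by an amount in $[0,\sigma_j]$, so Assumption 1 holds with $\varepsilon_+=0$ and $\varepsilon_-=\sigma_j$.

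The optimal path now follows $s$ and its tail. Its return is $V_{\max}/2+\Delta_j$, where
$$\Delta_j=(1-q)\sigma_j\gamma^{D_j}>\sigma_j\eta_j.$$
Every path avoiding $s$ has return at most $V_{\max}/2$. Thus only the first action of $s$ has regret at most $\sigma_j\eta_j$.

*Counting ambiguous nodes.* We bound $N(\sigma_j,\eta_j)$ in $\mathcal P_s$. Only depths less than $d_{j+1}$ count, which excludes the bushes of index above $j$ and their tails. The spines and the optimal path contribute $O(\log n)$ nodes. If the path to $z$ first leaves the live set at depth $k\le d(z)$, then
$$g(z)\ge\gamma^{k-1}V_{\max}/2>\sigma_j\gamma^{d(z)},$$
so $z$ is not ambiguous.

It remains to consider a node $z$ off the optimal path, in a bush of index $i\le j$ or in one of its tails. Its gap is $\Delta_j+q\sigma_i\gamma^{D_i}$. For $i=j$ this equals $\sigma_j\gamma^{D_j}$, so ambiguity requires $d(z)\le D_j$. For $i<j$, ambiguity requires $q\sigma_i\gamma^{D_i}<\sigma_j\gamma^{d(z)}$, that is, $D_i-d(z)>(j-i-1)/K$. In both cases,
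$$D_i-d(z)\ge\lceil(j-i)/K\rceil.$$
Each of the two bushes of index $i$ has $\lceil b_iK^{-k}\rceil$ nodes at depth $D_i-k$, for $0\le k\le m$. Summing the geometric series gives
$$N(\sigma_j,\eta_j)\le\frac{4n}{21}(a_j+A_j)+O(\log n),\qquad A_j=\sum_{i<j}a_iK^{-\lceil(j-i)/K\rceil}. \tag{9}$$

For fixed $i$, the ceiling takes each positive value for at most $K$ indices $j$. Hence
$$\sum_jA_j\le K\sum_{k\ge1}K^{-k}\sum_ia_i\le2\sum_ia_i.$$
Call $j$ *regular* if $A_j\le4a_j$. The last inequality shows that the regular indices carry at least half of $\sum_ja_j$. For regular $j$ and large $n$, (9) gives $N(\sigma_j,\eta_j)\le na_j$. With budget $n$, the planner must therefore return the first action of $s$ with probability at least $3/4$ on $\mathcal P_s$, for every site $s$ of regular index.

*Counting queries.* Run the planner with budget $n$ on the base problem. Say that it *touches* a site if it queries that site or a node of its tail. With the same random choices, the runs on the base problem and on $\mathcal P_s$ coincide unless the former touches $s$. So, for each site of regular index,
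$$\tfrac34\le\Pr(u_0\text{ is the first action of }s)+\Pr(s\text{ is touched}),$$
where both probabilities refer to the base problem.

Sum over the $2b_j$ sites of a regular index $j$. Each spine carries $b_j$ of them, so the first terms add up to at most $b_j$. The expected number of touched sites of index $j$ is therefore at least $b_j/2\ge na_j/42$. A query touches at most one site, and so
$$n\ge\sum_{j\text{ regular}}\frac{na_j}{42}\ge\frac n{84}\sum_{j=1}^Ja_j.$$
This is (8).

*Proof of (b):* Give $\mu$ the density $1/(Z\lambda\Gamma(\lambda))$ on $(0,4V_{\max}]$, where $Z$ is the normalizing constant. The density is nonincreasing, so
$$Z\le8\int_0^{V_{\max}/2}\frac{d\lambda}{\lambda\Gamma(\lambda)}\le\frac{\ln(1/\gamma)}{12K}.$$
Since $\sigma/\gamma\le4V_{\max}$ and $\Gamma$ is nonincreasing, the number $p$ in Theorem 1 satisfies
$$p\ge\mu([\sigma,\sigma/\gamma])\ge\frac{\ln(1/\gamma)}{Z\Gamma(\sigma)}\ge\frac{12K}{\Gamma(\sigma)}.$$
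Thus $n\ge\Gamma(\sigma)N(\sigma,\eta)$ implies $pn\ge12KN(\sigma,\eta)\ge24$. Theorem 1 applies, with failure probability at most $e^{-3/2}<1/4$. ■

*Remarks:* For a function $\Gamma$ with $I(\Gamma)<\infty$, under the conditions of (b) on $\gamma$ and monotonicity, the infimum of the constants $c$ for which $c\Gamma$ is attainable lies between $I(\Gamma)/84$ and $96I(\Gamma)$. The default distribution (3) attains overhead $12KG$. On the other hand, the integral diverges whenever $\Gamma(\sigma)=O(\ln\frac1\sigma\,\ln\ln\frac1\sigma)$ as $\sigma\to0$.

This obstruction does not depend on the exact constants in the benchmark. Increasing $r$ proves (a) when regret $A\sigma\eta$ is allowed, for any fixed $A\geq1$. By (7), measuring the budget with $N(A\sigma,\eta)$ changes the bound only by a factor depending on $A$, $K$ and $\gamma$. Finally, the case $J=1$ shows that even a planner told $\sigma\le V_{\max}/2$ needs of order $N(\sigma,\eta)$ queries in the worst case. □

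## 5. Conclusions and Future Work

A learned value function of unknown accuracy can be used in optimistic planning so that its error multiplies the regret bound, with no error floor. This holds for deterministic and stochastic systems, with a budget overhead that does not grow with the requested precision. In the deterministic case, the attainable overheads are characterized up to universal constants.

Two questions remain open. The stochastic overhead has an extra factor of order $M/(1-\gamma)$, which we have not shown to be necessary. Also, the analysis concerns one planning call and does not describe how the error evolves during online control. The second part of (6) may help here, since it supplies a training target at the current state whose error bound is smaller than that of $\hat V$ by the factor $\eta$. We have not evaluated ROP experimentally.
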